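# Limits of Causal Proportional Hazards Inference with a Binary Instrumental Variable and Stratified Baseline Hazards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kianian, Kim, Fine and Peng showed that, given a binary instrumental variable (IV), the hazard ratio for compliers can be estimated by weighting the partial likelihood. We determine how far this can be extended when each center, family or matched set has its own baseline hazard. Consider $n$ strata of $m\ge2$ subjects, with a complier share of order $p$ in each, unrestricted always-takers and never-takers, and an instrument assigned independently with known probabilities. Let $\lambda=mp^2$. Under boundedness and follow-up conditions, the minimax mean squared error for the log hazard ratio has order $1/\{n\min(\lambda,\lambda^2)\}$, truncated at one. Thus the usual sample size inflation $p^{-2}$ is attainable only when $m$ is at least of order $p^{-2}$, and for pairs it becomes $p^{-4}$. Testing for no effect follows a different law: the squared detection boundary has order $1/\{n\min(\lambda,\lambda^{5/3},m\lambda^2)\}$. We give an estimator and a test attaining these rates with covariates and right censoring. Under block randomization with fixed block size and no covariates, uniformly consistent estimation is possible if and only if each block has at least two subjects in each arm. In particular, it is impossible in a pair-matched design.

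*keywords*: Complier causal effect; Incidental parameters; Instrumental variable (IV); Minimax lower bound; Stratified Cox model.

## 1 Introduction

Survival studies often have to deal with two kinds of unmeasured heterogeneity. One is shared by subjects from the same center, family or matched set. It is usually handled by giving each stratum its own baseline hazard. This costs only a constant factor in precision, even when the strata are pairs (Holt and Prentice, 1974; Ridder and Tunalı, 1999). The other acts on individuals and influences which treatment they take. It can be handled by an IV, which identifies effects among compliers (Angrist et al., 1996). When compliers form a share $p$ of the population, the customary rule is to inflate the sample size by $p^{-2}$ (Lachin, 1981). One might expect that using both devices also costs a factor of order $p^{-2}$.

Several IV methods are available for the proportional hazards model. Loeys and Goetghebeur (2003) treated all-or-none compliance, while Cuzick et al. (2007) and Yu et al. (2015) developed likelihood methods that also model the noncompliers. Kianian et al. (2021) modeled only the compliers. They inserted the weights of Abadie (2003) into the partial likelihood score, and suggested that weighting extends to other survival models having an unbiased estimating equation. Crommen et al. (2025) extended the approach to dependent censoring. Wang et al. (2023) and Tedesco et al. (2025) studied hazard ratios under other identifying assumptions. None of these analyses has a growing number of unrestricted baseline hazards, and we are not aware of a lower bound for that setting.

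In this work, we find the optimal rates of estimation and testing in the stratified version of the model of Kianian et al. (2021). The bounds match up to constants for every number of strata, stratum size $m$ and complier share. For small $\Delta$, the total number of subjects needed to estimate the log hazard ratio to within $\Delta$, or to detect one of size $\Delta$, is of order $\Delta^{-2}$ times the entry in Table 1.

**Table 1.** Worst-case sample size inflation under the assumptions of Section 2.

| Stratum size | Estimation | Testing for no effect |
|---|---|---|
| $m\ge p^{-2}$ | $p^{-2}$ | $p^{-2}$ |
| $p^{-1/2}\le m\le p^{-2}$ | $m^{-1}p^{-4}$ | $m^{-2/3}p^{-10/3}$ |
| $2\le m\le p^{-1/2}$ | $m^{-1}p^{-4}$ | $m^{-2}p^{-4}$ |

The lower bounds apply to all procedures, weighted or not. They show that having many compliers per stratum is not enough to recover the customary rule. Each stratum must be about as large as a study that could detect the effect by itself. We also show that pair-matched randomization rules out uniformly consistent estimation, although independent assignment within the same pairs permits it.

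Section 2 introduces the model, the two procedures and the minimax results. Section 3 treats one-sided noncompliance and block randomization. Section 4 contains some remarks, and the proofs are in the Appendices.

## 2 Weighted Pairwise Inference for Stratified Causal Proportional Hazards Models

### 2.1 Potential Outcomes Framework

There are $n\ge1$ strata, each with $m\ge2$ subjects. Subjects are independent, and those in stratum $k$ have a common law $P_k$. A subject has covariates $X\in\mathbb R^q$ with $q\ge0$, a binary instrument $V$, potential treatments $D_0,D_1\in\{0,1\}$, finite potential survival times $T_0,T_1$, and a censoring time $C\le\infty$. Put $D=D_V$ and $T=T_D$, which builds in the exclusion restriction. We observe the stratum, $V$, $D$ and $O=(W,\delta,X)$, where $W=\min(T,C)$ and $\delta=I(T\le C)$.

Compliers are the subjects in $\mathcal C=\{D_1>D_0\}$. Always-takers have $D_0=D_1=1$, and never-takers have $D_0=D_1=0$. Fix $c_0\in(0,1/2]$ and $K_0>0$, and let $p\in(0,1/2]$. We assume the following in every stratum.

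- **(A1)** Given $(X,D_0,D_1,T_0,T_1,C)$, the instrument is Bernoulli with known probability $e_k(X)\in[c_0,1-c_0]$.
- **(A2)** $D_1\ge D_0$, and $p_k=P_k(\mathcal C)$ lies in $[p,2p]$.
- **(A3)** Among compliers, $C$ is independent of $(T_0,T_1)$ given $X$.

### 2.2 Model Formulation

The stratified complier model is
$$
P_k(T_d>t\mid X,\mathcal C)=\exp\{-H_k(t)e^{\beta d+\gamma^TX}\},\qquad d=0,1,\tag{1}
$$
where $H_k$ is the integral of an unspecified baseline hazard. The parameter of interest is $\beta$. Nothing is assumed about the survival or censoring of noncompliers. The case $n=1$ is the hazard model of Kianian et al. (2021).

### 2.3 Estimation

The weighted partial likelihood cannot simply be computed within small strata. For example, let $e_k=1/2$ and $q=0$. Two untreated subjects with different values of $V$ then receive weights $1$ and $-1$, so their weighted risk set sums to zero. We instead weight pairs of subjects.

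Define
$$
\omega=\frac{V}{e_k(X)}-\frac{1-V}{1-e_k(X)},\qquad A=D\omega,\qquad B=-(1-D)\omega .
$$
Here $A$ and $B$ are the treatment-specific weights of Abadie (2003). Let $O^d$ be $O$ computed with $T_d$ in place of $T$. For bounded $g$, averaging over $V$ in (A1) turns $Ag(O)$ into $(D_1-D_0)g(O^1)$ and $Bg(O)$ into $(D_1-D_0)g(O^0)$. Hence
$$
E_k\{Ag(O)\}=p_kE_k\{g(O^1)\mid\mathcal C\},\qquad
E_k\{Bg(O)\}=p_kE_k\{g(O^0)\mid\mathcal C\}.\tag{2}
$$

For subjects $i\ne j$ in one stratum, let $I_{ij}=\delta_iI(W_i<W_j)$ and $Z_{ij}=(1,X_i^T-X_j^T)^T$. We suppress the stratum index in sums over subjects. Weighting the partial likelihood score for a treated and an untreated subject gives
$$
U(\theta)=\sum_{k=1}^n\sum_{i\ne j}A_iB_jZ_{ij}\{I_{ij}-(I_{ij}+I_{ji})\operatorname{expit}(\theta^TZ_{ij})\}.\tag{3}
$$
Let $\hat\theta=(\hat\beta,\hat\gamma)$ be a measurable minimizer of $\|U(\theta)\|$ over $\Theta=[-K_0,K_0]^{1+q}$. This estimator does not use $p$.

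### 2.4 A Modified Rank Test

A test of $\beta=0$ based on the accuracy of $\hat\beta$ does not always reach the optimal rate. We use a separate statistic, which requires $p$ as an input.

Let $R_i$ be the rank of $W_i$ in its stratum, with ties broken at random. Put $\lambda=mp^2$ and
$$
(L,\bar v)=\begin{cases}(\lceil m\lambda^{1/3}\rceil,\ m\lceil m\lambda^{1/3}\rceil),&\lambda\le1,\\ (\infty,\ m^3p^2),&\lambda>1.\end{cases}
$$
With $\Gamma_L(r)=\operatorname{sgn}(r)\{1-(|r|-1)/L\}_+$, define
$$
S_k=\sum_{i\ne j}A_iB_j\Gamma_L(R_j-R_i)+\frac{2mp}{L}\sum_i\omega_i\Big(\frac{m+1}{2}-R_i\Big).\tag{4}
$$
The second term is an intention-to-treat Wilcoxon statistic, as in van Elteren (1960). It is weak when compliers occupy a narrow range of ranks. The first term covers that case by comparing subjects whose ranks are close.

Appendix A shows that $\operatorname{Var}(S_k)\le c_1\bar v$, where $c_1$ depends only on $c_0$. At level $\alpha$, we reject when
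$$
\Big|\sum_kS_k\Big|>(c_1n\bar v/\alpha)^{1/2}.\tag{5}
$$

### 2.5 Minimax Results

We impose the following regularity conditions.

- **(C1)** $\theta_0=(\beta,\gamma)\in\Theta$.
- **(C2)** $X\in[-1,1]^q$, and the eigenvalues of $\operatorname{Cov}_k(X\mid\mathcal C)$ are at least $c_0$.
- **(C3)** For each $k$ there is a $\tau_k$ with $H_k(\tau_k)=c_0$ and $P_k(C>\tau_k\mid X,\mathcal C)\ge c_0$.

Let $\mathcal P$ be the class of all $(P_1,\ldots,P_n)$ satisfying (1), (A1)–(A3) and (C1)–(C3), for given functions $e_k$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(c_0,K_0,q)$. So does the positive constant $c$, which may change between occurrences. Define
$$
J_{\rm est}=\min(\lambda,\lambda^2),\qquad J_{\rm test}=\min(\lambda,\lambda^{5/3},m\lambda^2).
$$

**Theorem 1 (Estimation).** *For all $n\ge1$, $m\ge2$ and $p\in(0,1/2]$,*
$$
\inf_{\tilde\beta}\sup_{\mathcal P}E(\tilde\beta-\beta)^2\ \asymp\ \sup_{\mathcal P}E\|\hat\theta-\theta_0\|^2\ \asymp\ \min\Big(1,\frac1{nJ_{\rm est}}\Big),
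$$
*where the infimum is over all estimators.*

**Theorem 2 (Testing).** *There is a constant $c$ such that the following hold for all $n\ge1$, $m\ge2$ and $p\in(0,1/2]$.*

*(i) For $\alpha\in(0,1)$, test (5) has level at most $\alpha$ over $\mathcal P$. Its power is at least $1-\alpha$ at every member of $\mathcal P$ with $\beta^2\ge c/(\alpha nJ_{\rm test})$.*

*(ii) For $\Delta\in(0,K_0]$ and any test of $\beta=0$ against $\beta=\Delta$, the suprema over $\mathcal P$ of the type I and type II errors sum to at least $1-c\Delta(nJ_{\rm test})^{1/2}$.*

The rate $\lambda^2$ arises because two hazard ratios can give the same distribution for a single subject once the baseline is averaged out. The information must then come from pairs of compliers. This construction uses only Weibull baselines with a random scale.

That cancellation is unavailable when one hypothesis is $\beta=0$. Suppose that compliers are spread over a fraction $h$ of the ranks, at an unknown location. Single subjects then supply information of order $\lambda h^2$, and nearby pairs supply $\lambda^2/h$. The worst case is $h=\lambda^{1/3}$, unless this falls below the rank resolution $1/m$. This explains the last two terms of $J_{\rm test}$. At $m\asymp p^{-1/2}$, estimation needs of order $p^{-1/2}$ times as many subjects as detection.

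## 3 Other Compliance and Randomization Settings

### 3.1 One-Sided Noncompliance

The lower bounds above use both always-takers and never-takers. In the screening trial analyzed by Kianian et al. (2021), always-takers are assumed absent. For strata of fixed size, the inflation factor is then $p^{-3}$.

**Proposition 1.** *Restrict $\mathcal P$ by requiring $D_0=0$, and let constants depend also on $m$. Then Theorem 1 and Theorem 2(ii) hold with $p^3$ in place of $J_{\rm est}$ and $J_{\rm test}$.*

By Markov's inequality, rejecting for large $|\hat\beta|$ attains this detection boundary.

### 3.2 Block Randomization

Many designs fix the number of subjects assigned to each arm within a stratum. Let $q=0$, and replace (A1) by the following.

- **(A1′)** The vectors $(D_0,D_1,T_0,T_1,C)$ are independent, and identically distributed within strata. Independently of them and across strata, a uniformly chosen set of $m_1\ge1$ subjects receives $V=1$. The other $m_0=m-m_1\ge1$ receive $V=0$.

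**Theorem 3.** *Fix $p$, $m_0$ and $m_1$, and define $\mathcal P$ using (A1′).*

*(i) If $\min(m_0,m_1)\ge2$, the minimax mean squared error for $\beta$ is $O(1/n)$.*

*(ii) If $\min(m_0,m_1)=1$, it is bounded below by a positive constant that does not depend on $n$. When $m_1=1$, this holds even if always-takers are known to be absent.*

Thus balanced blocks of four permit uniformly consistent estimation, while matched pairs and $1:M$ matched sets do not. Part (ii) concerns the size of the effect. It does not affect the validity of randomization tests of $\beta=0$.

## 4 Concluding Remarks

The weighting approach extends to stratified models if it is applied to pairs, and the resulting estimator is rate optimal. However, no method keeps the precision of the unstratified analysis when $mp^2$ is small. Improving on Table 1 requires further restrictions on the baseline hazards or on the noncompliers.

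These are worst-case results, and we have not optimized the constants. The upper bounds assume known instrument probabilities. The lower bounds for the last testing regime of Table 1, Proposition 1 and Theorem 3(ii) use irregular baseline hazards that vanish on intervals. The other lower bounds use smooth ones. We have not determined the rates under one-sided noncompliance when $m$ grows.

## References

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *J. Econometrics* 113, 231–263.

Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *J. Amer. Statist. Assoc.* 91, 444–455.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2, 25–75.

Crommen, G., Beyhum, J. and Van Keilegom, I. (2025). Estimation of the complier causal hazard ratio under dependent censoring. arXiv:2504.02096.

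Cuzick, J., Sasieni, P., Myles, J. and Tyrer, J. (2007). Estimating the effect of treatment in a proportional hazards model in the presence of non-compliance and contamination. *J. R. Stat. Soc. B* 69, 565–588.

Gravin, N., Sun, E. and Tang, Z. G. (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418.

Holt, J. D. and Prentice, R. L. (1974). Survival analyses in twin studies and matched pair experiments. *Biometrika* 61, 17–30.

Hougaard, P. (1986). Survival models for heterogeneous populations derived from stable distributions. *Biometrika* 73, 387–396.

Kianian, B., Kim, J. I., Fine, J. P. and Peng, L. (2021). Causal proportional hazards estimation with a binary instrumental variable. *Statist. Sinica* 31, 673–699. arXiv:1901.11050.

Lachin, J. M. (1981). Introduction to sample size determination and power analysis for clinical trials. *Control. Clin. Trials* 2, 93–113.

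Loeys, T. and Goetghebeur, E. (2003). A causal proportional hazards estimator for the effect of treatment actually received in a randomized trial with all-or-nothing compliance. *Biometrics* 59, 100–105.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Rev. Econ. Stud.* 57, 167–181.

Ridder, G. and Tunalı, İ. (1999). Stratified partial likelihood estimation. *J. Econometrics* 92, 193–232.

Tedesco, L., Beyhum, J. and Van Keilegom, I. (2025). Instrumental variable estimation of the proportional hazards model by presmoothing. *Electron. J. Stat.* 19, 656–717.

van Elteren, P. (1960). On the combination of independent two sample tests of Wilcoxon. *Bull. Int. Statist. Inst.* 37, 351–361.

Wang, L., Tchetgen Tchetgen, E., Martinussen, T. and Vansteelandt, S. (2023). Instrumental variable estimation of the causal hazard ratio. *Biometrics* 79, 539–550.

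Yu, W., Chen, K., Sobel, M. E. and Ying, Z. (2015). Semiparametric transformation models for causal inference in time-to-event studies with all-or-nothing compliance. *J. R. Stat. Soc. B* 77, 397–415.

## Appendix A: Proofs of the Upper Bounds

Let $|g|\le1$. By (2), the conditional mean of $A_iB_jg(O_i,O_j)$ given either subject is $O(p)$. The Hoeffding decomposition therefore gives, within one stratum,
$$
\operatorname{Var}\Big\{\sum_{i\ne j}A_iB_jg(O_i,O_j)\Big\}\lesssim m^3p^2+m^2E_kA^2\lesssim m^3p^2+m^2.\tag{6}
$$

### A.1 Upper bound in Theorem 1

Let $u(\theta)=EU(\theta)$. Let $E_k^*$ refer to two independent compliers from stratum $k$, with subject 1 set to treatment and subject 2 to control. By (1) and (A3), given their covariates, $I_{12}$ and $I_{21}$ have means $e^{\beta+\gamma^TX_1}w$ and $e^{\gamma^TX_2}w$, where
$$
w=\int P(W_1\ge t\mid X_1)P(W_2\ge t\mid X_2)\,dH_k(t).
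$$
Conditions (C1)–(C3) give $w\gtrsim1$. Applying (2) to both subjects,
$$
u(\theta)=m(m-1)\sum_kp_k^2E_k^*\Big[(e^{\beta+\gamma^TX_1}+e^{\gamma^TX_2})wZ_{12}\{\operatorname{expit}(\theta_0^TZ_{12})-\operatorname{expit}(\theta^TZ_{12})\}\Big].
$$
In particular, $u(\theta_0)=0$. The derivative of expit is bounded below on the relevant compact interval, and $E_k^*Z_{12}Z_{12}^T=\operatorname{diag}\{1,2\operatorname{Cov}_k(X\mid\mathcal C)\}$. Taking the inner product with $\theta_0-\theta$ gives
$$
\|u(\theta)\|\gtrsim nm^2p^2\|\theta-\theta_0\|.\tag{7}
$$

A smooth function on $[-K_0,K_0]$ satisfies $\sup|f|\le(2K_0)^{-1}\int|f|+\int|f'|$. Apply this in each coordinate. It bounds $\sup_\Theta\|U-u\|^2$ by a constant times a finite sum of integrated squares of $U-u$ and its mixed derivatives. Each derivative of (3) has a bounded kernel, so (6) yields
$$
E\sup_\Theta\|U-u\|^2\lesssim n(m^3p^2+m^2).
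$$
Since $\|U(\hat\theta)\|\le\|U(\theta_0)\|$, we have $\|u(\hat\theta)\|\le2\sup_\Theta\|U-u\|$. By (7),
$$
E\|\hat\theta-\theta_0\|^2\lesssim\frac{m^3p^2+m^2}{nm^4p^4}=\frac1{n\lambda}+\frac1{n\lambda^2}.
$$
The risk is also bounded because $\Theta$ is compact. ∎

### A.2 Proof of Theorem 2(i)

Attach an independent uniform variable $\xi$ to each subject, and order $Y=(W,\xi)$ lexicographically. Equations (2) and (6) still hold when $\xi$ is included in $O$.

*The mean.* Let $Y^1,Y^0$ be independent, with the laws of $Y$ for compliers set to treatment and control. Let $\sigma=1$ if $Y^1<Y^0$ and $\sigma=-1$ otherwise. Let $N$ count how many of $m-2$ further independent subjects from $P_k$ fall between them. Write $F$ for the distribution function of $Y$ under $P_k$, and put $\eta=E\{F(Y^0)-F(Y^1)\}$. Then $E(\sigma N)=(m-2)\eta$.

By (2) and $\omega=A-B$, the two sums in (4) have means
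$$
m(m-1)p_k^2E\{\sigma(1-N/L)_+\}\quad\text{and}\quad m(m-1)p_k\eta .
$$
Using $(1-x)_+=1-x+(x-1)_+$, we obtain
$$
\frac{ES_k}{m(m-1)}=p_k^2E\sigma+p_k^2E\{\sigma(N/L-1)_+\}+\frac{p_k\{2mp-(m-2)p_k\}}{L}\,\eta.\tag{8}
$$

Suppose $\beta\ge0$. Then $Y^1$ is stochastically smaller than $Y^0$, so $\eta\ge0$, and the last term is nonnegative by (A2). With the other variables fixed, $\sigma(N/L-1)_+$ is nonincreasing in $Y^1$. By antisymmetry, its mean would be zero if $Y^1$ had the law of $Y^0$. Hence the middle term is also nonnegative.

For the first term, $E\sigma=2E\{F_1(Y^0)-F_0(Y^0)\}$, where $F_d$ is the distribution function of $Y^d$. The integrand is nonnegative. By (C3), with probability bounded below, $Y^0$ is a failure at a time $t\le\tau_k$ with $H_k(t)\ge c_0/2$. On this event the integrand almost surely equals
$$
E_k\Big[P_k(C>t\mid X,\mathcal C)\big\{e^{-H_k(t)e^{\gamma^TX}}-e^{-H_k(t)e^{\beta+\gamma^TX}}\big\}\,\Big|\,\mathcal C\Big]\gtrsim\beta .
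$$
For $\beta\le0$ all signs reverse. Thus $ES_k=0$ when $\beta=0$, and in general
$$
\operatorname{sgn}(\beta)ES_k\gtrsim m^2p^2|\beta|.\tag{9}
$$

*The variance.* If $\lambda>1$, then (6) gives $\operatorname{Var}(S_k)\lesssim m^3p^2$.

Suppose $\lambda\le1$, and condition on $Y_1,\ldots,Y_m$. The numbers $\Gamma_{ij}=\Gamma_L(R_j-R_i)$ become fixed, and the pairs $(A_i,B_i)$ remain independent. By (2), $a_i=E(A_i\mid Y_i)$ and $b_i=E(B_i\mid Y_i)$ are nonnegative and have mean $p_k$. They are also bounded, so
$$
E\Big\{\sum_i(a_i+b_i)\Big\}^2\lesssim mp+m^2p^2\le2m.\tag{10}
$$
Substitute $A_i=a_i+(A_i-a_i)$ and $B_j=b_j+(B_j-b_j)$ into the first sum in (4).

- The part with two centered factors has conditional second moment $\lesssim\sum_{i\ne j}\Gamma_{ij}^2\le2mL$.
- The part with only $A_i$ centered has conditional second moment $\lesssim\sum_i(\sum_{j\ne i}b_j|\Gamma_{ij}|)^2\le2L(\sum_jb_j)^2$. Its expectation is $O(mL)$ by (10). The part with only $B_j$ centered is handled in the same way.
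- The remaining part has second moment at most $E(\sum_{i\ne j}a_ib_j)^2$. Terms with $s$ distinct indices contribute $O\{(mp)^s\}$, for $s=2,3,4$. The total is $\lesssim m\lambda+m^2\lambda^2\le2mL$.

The second sum in (4) has conditional second moment $\lesssim m^3+m^2\{\sum_i(a_i+b_i)\}^2$, whose expectation is $O(m^3)$. After multiplication by $(2mp/L)^2$, this is $O(m^4\lambda/L^2)$, which is $O(mL)$ because $L^3\ge m^3\lambda$. Hence $\operatorname{Var}(S_k)\le c_1\bar v$ in all cases.

Finally, $m^4p^4/\bar v\ge J_{\rm test}/2$. Both assertions follow from (9) and Chebyshev's inequality. ∎

## Appendix B: Proofs of the Lower Bounds

Throughout, take $C=\infty$, $\gamma=0$ and $p_k=p$. Let $X$ consist of independent random signs, independent of $(D_0,D_1,T_0,T_1)$. Given $V$, the covariates are independent of the remaining data and have a fixed law, so we discard them. Unless stated otherwise, always-takers and never-takers each have probability $(1-p)/2$.

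Under each of two hypotheses, we draw the nuisance parameters independently across strata. Let $M_0,M_1$ be the resulting laws, or densities, of one stratum. If $\mathrm{KL}(M_1\|M_0)\le x$ in every stratum, Pinsker's inequality bounds the total variation distance between the two samples by
$$
\mathrm{TV}\le(nx/2)^{1/2}.\tag{11}
$$
The two errors of any test then sum to at least $1-\mathrm{TV}$. If the hypotheses have parameters $\beta$ and $\beta'$, the minimax squared error is at least $(\beta-\beta')^2(1-\mathrm{TV})/4$. We also use $\mathrm{KL}\le\chi^2$.

### B.1 Two lemmas

Let noncompliers have a log survival time with positive density $g$. Let $\nu$ be the law of $(V,D,\log T)$ with independent coordinates, where $V$ has its actual law, $D$ is Bernoulli$(1/2)$, and $\log T$ has density $g$. If the compliers' $\log T_d$ has density $f_d$, one subject has $\nu$-density $1-p+p\phi$, where
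$$
\phi(v,d,y)=2I(d=v)f_v(y)/g(y).
$$
Norms are those of $L^2(\nu)$ and its tensor powers. Note that $\|\phi\|^2\le2\max_d\int f_d^2/g$.

The first lemma adapts the use of Jensen's inequality and moment tensors for Gaussian mixtures by Bandeira et al. (2020).

**Lemma 1.** *Let $\phi_0,\phi_1$ be random $\nu$-densities with uniformly bounded norms. Put $M_j=E(1-p+p\phi_j)^{\otimes m}$ and $\Delta_s=E\phi_1^{\otimes s}-E\phi_0^{\otimes s}$. If $\|E\phi_0\|\le a$ and $\lambda E\|\phi_0\|^2\le a$, then*
$$
\chi^2(M_1\|M_0)\le e^a\sum_{s=1}^m\frac{\{8(1+a)^2\lambda\}^s}{s!}\|\Delta_s\|^2 .
$$

*Proof.* Put $\ell=\exp E\log(1-p+p\phi_0)$, $z=\int\ell\,d\nu$ and $r=\ell/z$. We have $1-p\le\ell\le1-p+pE\phi_0$, so $1-p\le z\le1$. Jensen's inequality and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ give $\log z\ge-p^2E\|\phi_0\|^2\ge-a/m$. By Jensen's inequality again,
$$
M_0\ge\ell^{\otimes m}\ge e^{-a}r^{\otimes m}.
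$$

Write $r=1-p+p\rho$. The bounds above show that $\rho$ is a density with $\rho\le1+2E\phi_0$. Hence the operator $\Pi f=f-\rho\int f\,d\nu$ has norm at most $2(1+a)$. Moreover, $1-p+p\phi_j=r+p\Pi\phi_j$.

Expanding the products writes $M_1-M_0$ as a sum over nonempty subsets of the $m$ coordinates. A subset of size $s$ contributes $p^s\Pi^{\otimes s}\Delta_s$ in its own coordinates, times $r$ in each of the others. These terms are orthogonal for the weight $1/r^{\otimes m}$, because $\int\Pi f\,d\nu=0$. Since $r\ge1/2$,
$$
\chi^2(M_1\|M_0)\le e^a\sum_{s=1}^m\binom ms p^{2s}2^s\|\Pi^{\otimes s}\Delta_s\|^2 .
$$
Now use $\binom msp^{2s}\le\lambda^s/s!$. ∎

By the *rank data* we mean the labels $(V_i,D_i)$ and the within-stratum ranks of the survival times.

**Lemma 2.** *Consider two hypotheses with independent stratum nuisance parameters, under (A1) or (A1′). Suppose all survival times are uncensored and have densities on $(0,1)$. For every $\varepsilon>0$ there are two hypotheses in the model, with the same values of $\beta$ and the same compliance probabilities, whose total variation distance is at most $\varepsilon$ plus that between the original laws of the rank data.*

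*Proof.* We use Lemma 2.4 of Gravin et al. (2023). It states that, for every $N$ and $\varepsilon'>0$, there are bounded random positive integers $x_1<\cdots<x_N$ such that the laws of $(x_j)_{j\in I}$ and $(x_j)_{j\in J}$ are within $\varepsilon'$ in total variation whenever $|I|=|J|$.

Divide $(0,1)$ into $N$ equal cells. Transform time by mapping cell $j$ increasingly and linearly onto $(x_j,x_j+1)$, using an independent copy of $(x_j)$ in each stratum. This preserves model (1), the value of $\beta$, and the ranks.

Before transforming, replace each observed time by an independent uniform point of its cell. As $N\to\infty$, this changes either law of the sample by $o(1)$ in total variation, since cell averages of a density converge in $L^1$. The probability that two subjects of a stratum share a cell is also $o(1)$.

Given the labels and $m$ distinct cells, the ordered transformed times are now within $\varepsilon'$ in total variation of $(x_j+\xi_j)_{j\le m}$, where the $\xi_j$ are independent uniforms. This last law depends on neither the cells nor the hypothesis. Up to an error $n\varepsilon'+o(1)$, both samples can therefore be generated from their rank data by the same randomization. Take $N$ large and $\varepsilon'$ small. ∎

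### B.2 Large strata

Let $\psi(x)=\exp(x-e^x)$ be the density of the logarithm of a standard exponential variable. Both $\psi(x)$ and $|\psi'(x)|$ are $O(e^{-|x|})$.

Take $g$ standard Cauchy and $f_d(y)=\psi(y+\beta d)$ in every stratum, which satisfies (1). For one subject, the $\chi^2$ divergence between $\beta=\Delta$ and $\beta=0$ is at most $2p^2\|\phi_\Delta-\phi_0\|^2\lesssim p^2\Delta^2$. Thus (11) holds with $x\lesssim\lambda\Delta^2$.

For $\lambda\ge1$, this proves Theorem 2(ii). Taking $\Delta=\min\{K_0,c(n\lambda)^{-1/2}\}$ with $c$ small proves the lower bound in Theorem 1. In the rest of this appendix, $\lambda\le1$.

### B.3 Lower bound in Theorem 1

An unrestricted frailty can leave regression coefficients unidentified from single survival times (Hougaard, 1986; Ridder, 1990). We use a symmetric example of this phenomenon and bound the information in a whole stratum.

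Let $G,G'$ be independent with density $\psi$. Draw a stratum effect $\zeta$ from the law of $G'$ given $|G'|\le\lambda^{-1/2}$. For $|t|\le1/2$, generate each complier by
$$
\log T_d=-K_0d/2+(1+t)G+(1-t)\zeta,
$$
with a new $G$ for each subject. Given $\zeta$, this is model (1) with a Weibull baseline and $\beta(t)=K_0/\{2(1+t)\}\in(0,K_0]$. We compare $t>0$ with $-t$, so that $|\beta(t)-\beta(-t)|\ge K_0t$.

Take $g$ standard Cauchy, and write $\phi_{t,z}$ for $\phi$ when $\zeta=z$. Since $1/g(y)\lesssim1+y^2$, the tail bounds on $\psi$ and $\psi'$ give, for all real $z$,
$$
\|\phi_{t,z}\|\lesssim1+|z|,\qquad\|\partial_t\phi_{t,z}\|\lesssim(1+|z|)^2.\tag{12}
$$
The event defining $\zeta$ has probability at least $P(|G'|\le1)$. Hence each moment of $\zeta$ is bounded uniformly in $\lambda$, and Lemma 1 applies with $a\lesssim1$.

Exchanging $G$ and $G'$ shows that $E\phi_{t,G'}=E\phi_{-t,G'}$. So $\Delta_1$ comes entirely from the truncation, and
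$$
\|\Delta_1\|\lesssim tE\{(1+|G'|)^2I(|G'|>\lambda^{-1/2})\}\lesssim t\lambda^{1/2}.
$$
For $s\ge2$, differentiate the tensor power and use (12) and $1+|\zeta|\le2\lambda^{-1/2}$:
$$
\|\Delta_s\|\le sc^stE(1+|\zeta|)^{s+1}\le sc^st(2\lambda^{-1/2})^{s-2}E(1+|\zeta|)^3 .
$$
Thus $\|\Delta_s\|^2\le c^st^2\lambda^{2-s}$ for all $s\ge1$. Lemma 1 gives $\chi^2(M_1\|M_0)\lesssim t^2\lambda^2$.

Take $t=\min\{1/2,c(n\lambda^2)^{-1/2}\}$ with $c$ small. Then $\mathrm{TV}\le1/2$ by (11), and the minimax squared error is $\gtrsim t^2$. This completes the proof of Theorem 1. ∎

### B.4 Proof of Theorem 2(ii)

*The term $\lambda^{5/3}$.* Put $K=\lambda^{-1/3}\ge1$, and let $g$ be Cauchy with scale $K$. Draw $\zeta$ from the density $w_K(z)=K^{-1}(1-|z|/K)_+$, and set $f_d(y)=\psi(y-\zeta+\beta d)$. We compare $\beta=0$ with $\beta=\Delta$.

Let $u_z(y)=e^{-|y-z|}/g(y)$. Both $\phi$ and $|\partial_\beta\phi|$ are at most $cu_\zeta$. For $|z|,|z'|\le K+K_0$, we have $1/g(y)\lesssim K\{1+(y-z)^2\}$ and
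$$
|y-z|+|y-z'|\ge\tfrac12|y-z|+\tfrac12|z-z'|.
$$
It follows that $\langle u_z,u_{z'}\rangle\lesssim Ke^{-|z-z'|/2}$. If $z,z'$ are independent with a common density at most $1/K$ on $[-K-K_0,K+K_0]$, then
$$
\|Eu_z^{\otimes s}\|^2=E\langle u_z,u_{z'}\rangle^s\le c^sK^{s-1}.\tag{13}
$$
Consequently $\|E\phi_0\|\lesssim1$ and $\lambda E\|\phi_0\|^2\lesssim\lambda K\le1$, so Lemma 1 applies. Differentiating $\phi^{\otimes s}$ in $\beta$ and using (13) gives $\|\Delta_s\|^2\le c^s\Delta^2K^{s-1}$.

For $s=1$ there is additional cancellation:
$$
E\{\psi(y-\zeta+\Delta)-\psi(y-\zeta)\}=\int\psi(y-z)\{w_K(z+\Delta)-w_K(z)\}\,dz .
$$
The last difference is bounded in absolute value by $c\Delta/K$ times the uniform density on $[-K-K_0,K+K_0]$. By (13), $\|\Delta_1\|^2\lesssim\Delta^2/K^2$. Since $\lambda K\le1$, Lemma 1 yields
$$
\chi^2(M_1\|M_0)\lesssim\Delta^2(\lambda K^{-2}+\lambda^2K)=2\Delta^2\lambda^{5/3}.
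$$

*The term $m\lambda^2$.* This term is needed only if $m\lambda^2<\lambda^{5/3}$, which implies $mp\le1$. By Lemma 2, it suffices to bound the divergence of the rank data.

Draw $\zeta$ uniformly from $(0,1/2)$. Let the compliers' $T_0$ be uniform on $(\zeta,\zeta+1/2)$, with the law of $T_1$ given by (1). Let noncomplier times be uniform on the rest of $(0,1)$. By exchangeability, the sequence of labels in time order is sufficient for the rank data.

Compliers occupy consecutive positions in this sequence. Each noncomplier precedes them with probability $2\zeta$. Given that there are $s\ge1$ compliers, the number of subjects preceding them is therefore uniform on $\{0,\ldots,m-s\}$.

Relative to independent labels drawn from $\nu$, the sequence has density
$$
M_\beta=\sum_{s=0}^m\binom msp^s(1-p)^{m-s}\frac1{m-s+1}\sum_{j=0}^{m-s}\Psi_{s,\beta}\{(v_i,d_i)_{i=j+1}^{j+s}\}.
$$
Here $\Psi_{0,\beta}=1$, and the usual formula for failure orders under proportional hazards gives
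$$
\Psi_{s,\beta}\{(v_i,d_i)_{i=1}^s\}=\prod_{i=1}^s2I(d_i=v_i)\frac{(s-i+1)e^{\beta v_i}}{\sum_{l=i}^se^{\beta v_l}}.
$$
We have $M_0\ge(1-p)^m\ge1/4$, and the terms with $s\le1$ do not depend on $\beta$.

The function $\Psi_{s,\Delta}-\Psi_{s,0}$ has mean zero and absolute value at most $c^s\Delta$. Its copies on disjoint windows are orthogonal, and each window meets at most $2s-1$ windows. The average over $j$ therefore has norm at most $c^s\Delta\{2s/(m-s+1)\}^{1/2}$. Since $s(m-s+1)\ge m$,
$$
\|M_\Delta-M_0\|\le\frac{\Delta}{\sqrt m}\sum_{s\ge2}\frac{(cmp)^s}{s!}\lesssim\Delta m^{3/2}p^2 .
$$
Hence $\chi^2(M_\Delta\|M_0)\lesssim\Delta^2m\lambda^2$. The two bounds and (11) complete the proof. ∎

## Appendix C: Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* If $D_0=0$, then $E_kA^2\lesssim P_k(D=1)\le2p$. For fixed $m$, the first bound in (6) is $O(p)$. Section A.1 then gives $E\|\hat\theta-\theta_0\|^2\lesssim1/(np^3)$.

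For the lower bounds, use the last construction of Section B.4, with all noncompliers being never-takers. The probability of a label sequence is a sum over the complier windows compatible with it. A compatible window of length $s$ contributes a term of order $p^s$, which changes by $O(\Delta p^s)$ between the hypotheses. It changes only if the window contains both treated and untreated subjects.

Consider a sequence whose probability changes. Let $j$ be the length of the shortest window containing all its treated subjects. Every compatible window contains this one. It is itself compatible, because all subjects outside it are untreated and can be never-takers. The null probability of the sequence is therefore $\gtrsim p^j$.

A term that changes has $s\ge j$. If $j\le2$, the shortest window contains only treated subjects, so $s\ge j+1$. In either case $2s-j\ge3$. Summing over the finitely many sequences gives $\chi^2\lesssim\Delta^2p^3$. Lemma 2 and (11) give the testing bound. Taking $\Delta=\min\{K_0,c(np^3)^{-1/2}\}$ gives the estimation bound. ∎

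*Proof of Theorem 3.* (i) For $i\ne j$, all four probabilities $e_{vv'}=P(V_i=v,V_j=v')$ are positive. In (3), replace $A_iB_j$ by
$$
D_i(1-D_j)(2V_i-1)(1-2V_j)/e_{V_iV_j}.
$$
Averaged over the assignment, this weight times $g(O_i,O_j)$ equals $(D_{1i}-D_{0i})(D_{1j}-D_{0j})g(O_i^1,O_j^0)$. Thus $u(\theta)$ is unchanged and (7) holds. The strata are independent and contribute bounded terms, so the argument of Section A.1 gives risk $O(1/n)$.

(ii) Replacing $(V,D)$ by $(1-V,1-D)$ preserves compliers and changes the sign of $\beta$. We may therefore assume $m_1=1$. Take no censoring and no always-takers.

Let the compliers' $T_0$ have survival function $S$ on $(0,1)$, with $0<-S'<2$. Give never-takers the density $(1+pS')/(1-p)$. Every subject with $V=0$ is then untreated and has a uniform survival time. The subject with $V=1$ has subdensity $-p(S^\rho)'$ on $D=1$, where $\rho=e^\beta$, and subdensity $1+pS'$ on $D=0$.

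Given that this subject fails at $t$, its rank minus one is binomial$(m-1,t)$. The law of the rank data thus depends only on the moments of these subdensities up to order $m-1$. Integrating by parts, it is determined by the numbers
$$
\int_0^1t^jS(t)\,dt,\qquad\int_0^1t^jS(t)^\rho\,dt,\qquad j=0,\ldots,m-2.\tag{14}
$$

Choose $\beta\in(0,K_0)$ with $\rho$ not an integer. List the functions $t^j$ and $\rho t^j(1-t)^{\rho-1}$, for $0\le j\le m-2$, as $f_1,\ldots,f_{2m-2}$. They are linearly independent on every subinterval of $(0,1)$, because $(1-t)^{\rho-1}$ is analytic there and is not a rational function. Let $w\ge0$ be smooth, nonzero and compactly supported in $(0,1)$, and put
$$
S_z(t)=1-t+w(t)\sum_lz_lf_l(t).
$$
For small $z$, this is a survival function with $0<-S_z'<2$.

At $z=0$, the Jacobian of (14) with respect to $z$ is the Gram matrix $(\int wf_lf_{l'})_{l,l'}$, which is nonsingular. By the implicit function theorem, there are $\beta'\ne\beta$ in $(0,K_0)$ and a small $z$ such that $(\beta',S_z)$ and $(\beta,S_0)$ give the same numbers (14). Their rank data have the same law for every $n$.

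Apply Lemma 2 and let $\varepsilon\to0$. The minimax squared error is at least $(\beta-\beta')^2/4$ for every $n$. ∎
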